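# Atom Recovery in Overcomplete ICA via Leave-One-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the recovery guarantee of Podosinnikova et al. (2019) for overcomplete independent component analysis. It states that their semi-definite program (SDP) returns a mixing component with high probability when there are $k<(2-\varepsilon)p\log p$ uniformly random components in dimension $p$. The original argument imports a random matrix estimate from the ellipsoid fitting literature and combines $k^{11}$ ellipsoids. Ours builds a dual certificate in two steps: (a) an average of orthogonal projectors satisfies the dual constraints as inequalities, and (b) the least-norm solution of these inequalities with the same trace satisfies all of them with equality. Each step only needs the concentration of a single quadratic form on the sphere.

## 1 Introduction

In *independent component analysis (ICA)* one observes
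$$x=D\alpha,$$
where the $k$ entries of $\alpha$ are independent and the *mixing matrix* $D\in\mathbb R^{p\times k}$ is unknown. Its columns $d_1,\dots,d_k$ have unit norm, and the matrices $d_id_i^\top$ are called *atoms*. The problem is *overcomplete* if $k>p$.

The OverICA algorithm of Podosinnikova et al. (2019) estimates the span of the atoms from data. It then looks for one atom by solving
$$
\max_B\ \langle G,B\rangle\quad\text{subject to}\quad B\in\mathrm{Span}\{d_1d_1^\top,\dots,d_kd_k^\top\},\quad \mathrm{Tr}(B)=1,\quad B\succeq0. \tag{1}
$$
Their main theorem says that this succeeds for random components and a random rank-one $G$ when $k<(2-\varepsilon)p\log p$. We prove the same statement (Theorem 2.1).

The only earlier proof that we know of is the original one. It goes through *ellipsoid fitting*, the problem of finding $Z\succeq0$ with $v_i^\top Zv_i=1$ for given random points $v_i$. It has four parts:

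- (a) a bound on the $\ell_\infty$-to-spectral norm of a random pseudo-inverse, quoted from Saunderson et al. (2013) and proved partly in Saunderson (2011);
- (b) an extension of ellipsoid fitting to perturbed Gaussian points;
- (c) a sample of $k^{11}$ subsets of the components, each with its own ellipsoid, and concentration bounds for this sample;
- (d) a correction of the sampling error, which needs lower bounds on the smallest objective value of an atom and on the gap between the two largest.

Ellipsoid fitting is now much better understood. A quadratic number of points was reached by Hsieh et al. (2023), Tulsiani and Wu (2023) and Bandeira et al. (2023). The sharp threshold $p^2/4$ was obtained by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026). Substituting one of these theorems for (a) leaves the rest of the argument in place, and their own proofs are substantial. Even the short proof of Tulsiani and Wu needs a spectral bound for the Gram matrix of the atoms, followed by a net argument.

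We make two changes that remove (a)–(d). First, we average *projectors* over all subsets, instead of summing ellipsoids over sampled subsets. This gives an explicit matrix that satisfies the dual constraints as inequalities. Second, a few lines of convexity turn the inequalities into equalities. We never invert a Gram matrix, estimate the norm of a random matrix or construct a net, and we cite no result on ellipsoid fitting.

Several ideas are borrowed. From Podosinnikova et al. (2019) we keep the dual point of view, the conditioning on objective values, the idea of projecting away a random subset of components chosen according to these values, and the count that produces the constant $2$. Our second step adapts the leave-one-out explanation of why, in high dimensions, every training example of a support vector machine is a support vector (Hsu et al., 2021, Lemma 1; see also Muthukumar et al., 2021). Koehler and Sohn (2026) also use leave-one-out in ellipsoid fitting. They use it to bound the residuals of an approximate fit, which they then make exact with a separate interpolation theorem.

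Section 2 states the results, and Appendix A contains all the proofs.

## 2 Atom Recovery via Leave-One-Out

### 2.1 Proof Overview

Let $c_i:=d_i^\top Gd_i$, and suppose that $c_1>0$ is the largest of these numbers. The atom $d_1d_1^\top$ is optimal for (1) if some $Z\succeq0$ satisfies $d_i^\top Zd_i=1-c_i/c_1$ for all $i$. We therefore need a positive semi-definite form that takes prescribed values at random points.

We show that values $b_i\in[0,1]$ can be prescribed when their **total deficit** $\sum_i(1-b_i)$ is smaller than the dimension by a constant factor. For the program (1), the total deficit is about $k/(2\log k)$.

### 2.2 Assumptions

In Sections 2.2–2.4, the points $y_1,\dots,y_k$ are independent and uniform on the unit sphere of $\mathbb R^n$. Later we take $n=p-1$.

**Assumption 2.1.** *The constant $\gamma\in(0,1)$ is fixed, $n$ is larger than a threshold depending only on $\gamma$, and $k\le n^{5/4}$. The vector $b\in[0,1]^k$ is deterministic and*
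$$\sum_{i=1}^k(1-b_i)\le(1-\gamma)n.$$

Our tool is Lévy's concentration inequality (see, e.g., Vershynin, 2018, Theorem 5.1.4). If $y$ is uniform on the unit sphere of $\mathbb R^n$ and $f$ is $L$-Lipschitz there, then $\Pr[|f(y)-\mathbb Ef(y)|>s]\le2\exp(-\kappa ns^2/L^2)$ for all $s>0$, where $\kappa>0$ is an absolute constant.

For $0\preceq A\preceq I$, the function $y^\top Ay$ is $2$-Lipschitz on the sphere and has mean $\mathrm{Tr}(A)/n$. Hence
$$
\Pr\Big[\,\big|y^\top Ay-\mathrm{Tr}(A)/n\big|>\eta\,\Big]\le\rho,\qquad \eta:=n^{-1/3},\quad \rho:=2e^{-\kappa n^{1/3}/4}. \tag{2}
$$
By conditioning, (2) also holds when $A$ is random and independent of $y$.

### 2.3 Step I: Inequalities

For $\tau\in[0,1]$, define the compact convex set of symmetric matrices
$$\mathcal K_\tau:=\{Z:\ 0\preceq Z\preceq I,\ \mathrm{Tr}(Z)=\tau n\}.$$

**Lemma 2.1.** *Under Assumption 2.1, there is a deterministic $\tau\in[\gamma/2,1]$ such that, with probability at least $1-k\rho$, some $Y\in\mathcal K_\tau$ satisfies*
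$$y_i^\top Yy_i\le(\tau-2\eta)\,b_i\quad\text{for all } i\in[k].$$

**Intuition.** Projecting away $y_i$ sets the value at $y_i$ to zero and costs one dimension. Doing so with probability $1-b_i$ multiplies the value by $b_i$ and costs $1-b_i$ dimensions on average. The bound on the total deficit leaves a constant fraction of the dimensions unspent.

### 2.4 Step II: Equalities

**Lemma 2.2.** *Let $\tau\in[0,1]$ and $a_1,\dots,a_k<\tau-\eta$ be deterministic, and let*
$$\mathcal F:=\{Z\in\mathcal K_\tau:\ y_i^\top Zy_i\le a_i\ \text{ for all } i\in[k]\}.$$
*With probability at least $1-k\rho$, either $\mathcal F$ is empty or its element of least Frobenius norm satisfies $y_i^\top Zy_i=a_i$ for all $i\in[k]$.*

**Intuition.** A slack constraint can be deleted without moving the minimizer. But the minimizer computed without $y_i$ is independent of $y_i$, so its value at $y_i$ is close to $\tau$. It therefore violates the deleted constraint.

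The two lemmas together give the fitting result that we need.

**Proposition 2.1.** *Under Assumption 2.1, with probability at least $1-2k\rho$ there is a matrix $Z\succeq0$ with $y_i^\top Zy_i=b_i$ for all $i\in[k]$.*

### 2.5 Identifiability

Applying Proposition 2.1 in the hyperplane $u^\perp$ yields the main theorem.

**Theorem 2.1** (Podosinnikova et al., 2019). *Fix $\varepsilon>0$ and let $k=k(p)<(2-\varepsilon)p\log p$. Let $u,d_1,\dots,d_k$ be independent and uniform on the unit sphere of $\mathbb R^p$, and set $G=uu^\top$. With probability tending to $1$ as $p\to\infty$, the program (1) has a unique maximizer, namely the atom $d_id_i^\top$ with the largest value of $d_i^\top Gd_i$.*

## 3 Conclusion

The recovery guarantee for (1), including uniqueness and the constant $2$, follows from convexity and scalar tail bounds. In this proof the rate $2p\log p$ is a dimension count: the certificate spends about $k/(2\log k)$ of the $p-1$ available dimensions. We do not address the conjecture of Podosinnikova et al. (2019) that atoms can be recovered up to $k\approx p^2/4$.

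## A Appendix: Theory

Appendix A.1 proves the fitting results, Appendix A.2 gives a criterion for unique recovery, and Appendix A.3 combines them.

### A.1 Ellipsoid Fitting with Prescribed Values

**Proof of Lemma 2.1.** Set $\delta:=8\eta/\gamma$. Since $k\eta\le n^{11/12}$ and $n$ is large, we have $\delta\le1$ and $k\delta\le\gamma n/2$. Independently of the points, draw a set $S\subseteq[k]$ that *omits* each index $i$ independently with probability $(1-\delta)b_i$. Then
$$\mathbb E|S|\le\sum_i(1-b_i)+k\delta\le(1-\gamma/2)n.$$

Let $P_S$ be the orthogonal projector onto $\{y_j:j\in S\}^\perp$. Averaging over $S$ only, define
$$Y:=\mathbb E_S\,P_S,\qquad Y_i:=\mathbb E_S\,P_{S\setminus\{i\}}.$$
These matrices lie between $0$ and $I$. Almost surely the points are in linearly general position, so $\mathrm{Tr}(P_S)=\max(n-|S|,0)$ for every $S$. Hence $Y\in\mathcal K_\tau$ for the deterministic number
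$$\tau:=\tfrac1n\,\mathbb E\max(n-|S|,0)\in[\gamma/2,1],$$
and $\mathrm{Tr}(Y_i)\le\tau n+1$.

If $i\in S$, then $P_Sy_i=0$. Otherwise $P_S=P_{S\setminus\{i\}}$. The event $i\notin S$ is independent of $S\setminus\{i\}$, so
$$y_i^\top Yy_i=(1-\delta)\,b_i\;y_i^\top Y_iy_i.$$
The matrix $Y_i$ does not depend on $y_i$. By (2) and a union bound, with probability at least $1-k\rho$ we have $y_i^\top Y_iy_i\le\tau+1/n+\eta\le\tau+2\eta$ for all $i$. Finally, $\delta\tau\ge4\eta$ gives $(1-\delta)(\tau+2\eta)\le\tau-2\eta$. ∎

**Proof of Lemma 2.2.** Recall that a nonempty compact convex set of matrices has a unique element of least Frobenius norm. Let $\mathcal F_i\supseteq\mathcal F$ be the set obtained by deleting the $i$-th inequality. Let $Z_i$ be its least-norm element, with $Z_i:=\tau I$ if $\mathcal F_i$ is empty.

The matrix $Z_i$ lies in $\mathcal K_\tau$ and does not depend on $y_i$. By (2) and a union bound, with probability at least $1-k\rho$,
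$$y_i^\top Z_iy_i\ge\tau-\eta>a_i\quad\text{for all } i\in[k].$$

Suppose that this holds and that $\mathcal F$ is nonempty, with least-norm element $Z$. For each $i$ we have $Z\in\mathcal F_i$, and $Z\ne Z_i$ because $Z_i\notin\mathcal F$. Thus $\|Z_i\|_F<\|Z\|_F$. If $y_i^\top Zy_i<a_i$, then for small $s>0$ the matrix $(1-s)Z+sZ_i$ lies in $\mathcal F$ and has smaller norm than $Z$. This is a contradiction, so $y_i^\top Zy_i=a_i$. ∎

**Proof of Proposition 2.1.** Take $\tau$ from Lemma 2.1 and set $a_i:=(\tau-2\eta)b_i$. Since $n$ is large, $\tau-2\eta>0$, and so $a_i\le\tau-2\eta<\tau-\eta$. With probability at least $1-2k\rho$, the conclusions of both lemmas hold. Then $\mathcal F$ is nonempty by Lemma 2.1, and by Lemma 2.2 it contains a matrix with $y_i^\top Zy_i=a_i$ for all $i$. Divide this matrix by $\tau-2\eta$. ∎

### A.2 The Dual

From now on $G=uu^\top$, so that $c_i=\langle u,d_i\rangle^2$.

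**Lemma A.1.** *Suppose that $c_1>0$ and $c_1>c_i$ for all $i\ge2$. Suppose also that for every $j\in[k]$ there is a matrix $Z^{(j)}\succeq0$ with*
$$d_j^\top Z^{(j)}d_j=0,\qquad d_i^\top Z^{(j)}d_i=1-c_i/c_1\quad\text{for all } i\ne j. \tag{3}$$
*Then $d_1d_1^\top$ is the unique maximizer of (1).*

**Proof.** The atom $d_1d_1^\top$ is feasible and has value $c_1$. Let $B=\sum_i\beta_id_id_i^\top$ be feasible with $\langle G,B\rangle\ge c_1$, and put $w_i:=\beta_i(1-c_i/c_1)$. Since $\sum_i\beta_i=\mathrm{Tr}(B)=1$,
$$\Delta:=\sum_iw_i=1-\langle G,B\rangle/c_1\le0.$$
By (3), for every $j$,
$$\Delta-w_j=\langle Z^{(j)},B\rangle\ge0.$$
As $w_1=0$, the case $j=1$ gives $\Delta=0$. The numbers $w_j$ are then nonpositive and sum to zero, so they all vanish. Hence $\beta_j=0$ for $j\ge2$, and $B=d_1d_1^\top$. ∎

### A.3 Proof of Main Theorem 2.1

Decreasing $\varepsilon$ only strengthens the theorem, so assume $\varepsilon\le1$.

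**The Total Deficit.** We claim that, with probability tending to $1$,
$$\frac{\sum_ic_i}{\max_ic_i}\le(1-\varepsilon/3)\,p. \tag{4}$$
The left side is at most $k$, so we may assume $k>p/2$. Then $\log k=(1+o(1))\log p$.

Write $d_i=g_i/\|g_i\|_2$, where the $g_i$ are standard Gaussian vectors, independent of each other and of $u$. Then $c_i=\xi_i^2/\|g_i\|_2^2$, where the $\xi_i:=\langle u,g_i\rangle$ are i.i.d. $\mathcal N(0,1)$. With probability tending to $1$, the following three statements hold.

1. $\|g_i\|_2^2=(1+o(1))p$ uniformly in $i$. This is a union bound over the chi-squared tail estimate $\Pr[|\chi_p^2/p-1|>s]\le2e^{-ps^2/8}$ at $s=p^{-1/3}$.
2. $\sum_i\xi_i^2=(1+o(1))k$, by Chebyshev's inequality.
3. $\max_i\xi_i^2>t^2:=2\log k-2\log\log k$. Indeed, $\Pr[|\xi_1|>t]\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$, so $k\Pr[|\xi_1|>t]\sim\sqrt{(\log k)/\pi}\to\infty$, and the $\xi_i$ are independent.

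The left side of (4) is then at most
$$(1+o(1))\frac{k}{2\log k}\le(1-\varepsilon/2+o(1))\,p,$$
which proves the claim.

**The Certificates.** Condition on $u$ and on all the inner products $\langle u,d_i\rangle$, and suppose that (4) holds. Almost surely the $c_i$ are distinct and lie in $(0,1)$. Relabel so that $c_1$ is the largest, and write
$$d_i=\langle u,d_i\rangle\,u+\sqrt{1-c_i}\;y_i.$$
By rotational invariance, the $y_i$ are conditionally independent and uniform on the unit sphere of $u^\perp$, which has dimension $n=p-1$. The numbers
$$b_i:=\frac{1-c_i/c_1}{1-c_i}$$
are fixed by the conditioning. They satisfy $0\le1-c_i/c_1\le b_i\le1$, where the last inequality uses $c_1<1$.

For $j\in[k]$, let $b^{(j)}$ be the vector $b$ with its $j$-th entry replaced by $0$. By (4), for large $p$,
$$\sum_i\big(1-b^{(j)}_i\big)\le1+\sum_i\frac{c_i}{c_1}\le1+(1-\varepsilon/3)p\le(1-\varepsilon/4)n.$$
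Also $k\le n^{5/4}$ for large $p$. So every $b^{(j)}$ satisfies Assumption 2.1 with $\gamma=\varepsilon/4$.

By Proposition 2.1 and a union bound over $j$, with conditional probability at least $1-2k^2\rho=1-o(1)$ there are matrices $Z^{(j)}\succeq0$ on $u^\perp$ such that $y_i^\top Z^{(j)}y_i=b_i^{(j)}$ for all $i,j\in[k]$. Extend them to $\mathbb R^p$ by setting $Z^{(j)}u=0$. Then
$$d_i^\top Z^{(j)}d_i=(1-c_i)\,b^{(j)}_i,$$
which is exactly (3). By Lemma A.1, $d_1d_1^\top$ is the unique maximizer of (1). ∎
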